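# The Optimal Approximation Factor for Conditional Difference Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of predicting whether a treatment will help a unit, leave it unaffected, or harm it. The label is never observed, and Goh and Rudin proposed minimizing an observable upper bound on the misclassification rate. We ask how close any method can come to the best classifier in a given class. For outcomes with $K$ ordered levels, the optimal multiplicative factor is an explicit constant $C_K\in(K,K+\frac1{12})$. For binary outcomes it is $1+\frac{3}{2\sqrt2}\approx2.061$. It is attained by applying a random threshold to a single real-valued model, with no assumption on the dependence between potential outcomes. We determine the accompanying additive error for large classes up to universal constants, and give a kernel version of the algorithm. For learners that must return a member of the class, the optimal factor is $2K$.

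## 1 Introduction

A physician or a program administrator often wants to know whether an intervention will help a particular person, do nothing, or do harm. This is a three-class prediction problem in which no label is ever seen, because the label depends on both potential outcomes. Goh and Rudin [1] defined a conditional-difference loss for this problem, bounded it by the larger of a treatment loss and a reweighted control loss, and minimized the bound. Their theory shows that the fitted model is good when the bound is small. It does not show that the fitted model is good whenever the class contains a good model.

This paper asks for that second guarantee. If some classifier in the class mislabels a fraction $L^*$ of the population, can we find a classifier that mislabels about $C\cdot L^*$? What is the smallest possible $C$? We obtain the following exact answers.

| Method | $K$ outcome levels | Binary outcomes |
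|---|---|---|
| Any learner | $C_K\in(K,K+\frac1{12})$ | $1+\frac3{2\sqrt2}$ |
| Returning a member of the class | $2K$ | $4$ |
| Minimizing an additive surrogate over the class | $4(K-1)$ | $4$ |

Much is known about why the problem is hard. Koch and Imai [2] show that differences of counterfactual risks are identified exactly when the loss is additive in the potential outcomes, up to a term that ignores the decision. The three-class loss is not of this form. One response is to add identifying assumptions, such as monotonicity [3] or a known odds ratio [4]. Another is to compute sharp bounds [5, 6] and minimize a worst-case additive regret [7, 8]. We are not aware of a published multiplicative guarantee for this loss. Our results differ from that work in two ways.

1) The guarantee scales with the true, unobservable error of the best classifier. It holds for every joint law of the potential outcomes.

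2) No outcome regression has to be estimated consistently. The sample size depends on the complexity of the comparison class, and we find the optimal dependence on the number of outcome levels and on overlap.

The closest work in causal inference is that of Addanki and Bhandari [9]. They find the best achievable additive quantile error for the median individual effect with $K$-valued outcomes. Their problem has no covariates or comparison class. As in their work, our lower bounds start from joint laws with equal marginals.

The closest work in form concerns density estimation, where the optimal factor is 3 for proper learners and 2 for unrestricted learners [10, 11]. Our upper bound for proper learners follows the minimum-distance idea of [10].

Several of our tools are borrowed. Randomized decisions are familiar under partial identification [12], as are pointwise dual inequalities [13]. Our algorithms combine defensive forecasting [14] with the multiplicative update of [15]. Turning a forecast that passes a family of tests into a competitive decision rule is the idea behind omniprediction [16]. The new ingredients are the sharp inequality in Lemma 1 and the matching lower bounds.

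## 2 Problem Setting

Let $K\ge2$ and $m=K-1$. A unit has covariates $X$ and potential outcomes $Y^T,Y^C\in\{0,\dots,m\}$. Put
$$D=Y^T-Y^C,\qquad S=\operatorname{sgn}D\in\{-1,0,1\},\qquad \tau(x)=\mathbb E[D\mid X=x].$$

As in [1], the treatment and control populations have covariate laws $\mu_T$ and $\mu_C$, and the target is $\mu_T$. The law of $(Y^T,Y^C)$ given $X$ is the same in both populations and is otherwise arbitrary. The density ratio $w=d\mu_T/d\mu_C$ is known and is at most $W$, where $W\geq 1$. In a completely randomized trial $w=1$. An *instance* is a choice of these distributions.

We observe $n$ treated pairs $(X_i^T,Y_i^T)$ and $n$ control pairs $(X_i^C,Y_i^C)$, all independent. A unit without a subscript is a fresh draw from the target population.

A classifier is a measurable function $h$ with values in $\{-1,0,1\}$. Its risk is
$$L(h)=\mathbb P(h(X)\ne S).$$
For $K=2$ this is the expectation of the loss $l_{0-1}$ of [1], restricted to three-valued predictors.

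Given a class $\mathcal H$, write $L^*=\inf_{h\in\mathcal H}L(h)$. A learner maps the data and $w$ to a classifier $\hat h$, and it may randomize. It is *proper* if $\hat h$ always belongs to $\mathcal H$. The smallest additive error achievable at factor $C$ is
$$\mathcal E_n(\mathcal H,C)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big\{\mathbb E\,L(\hat h)-C\,L^*\big\}.$$

## 3 The Optimal Approximation Factor

Let $u=\sqrt{m(m+1)}-m$, so that $\sqrt2-1\le u<\frac12$. Define
$$C_K=K+\frac{u^2}{2(1+u)},\qquad \alpha=\frac{2u^2(1-2u)}{(2-u)^2},\qquad \beta=\frac{2u^2(4+u)}{(2-u)^2}.$$
Then $0<\alpha<\frac12<\beta<1$. For binary outcomes, $\alpha\approx0.023$ and $\beta\approx0.602$.

Draw a threshold $U$ uniformly from $[\alpha,\beta]$, and convert a real score $t$ into the label
$$\chi_U(t)=\operatorname{sgn}(t)\,\mathbf 1\{|t|\ge U\}.$$

**Theorem 1.**

*(a) In every instance, for every classifier $h$ and every measurable function $\hat\tau$,*
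$$\mathbb E_U\,L(\chi_U\circ\hat\tau)\le C_K\,L(h)+2\,\mathbb E|\hat\tau(X)-\tau(X)|.$$

*(b) Suppose that two members of $\mathcal H$ take the values $0$ and $1$ at some point. Then for all $n$ and all $0\le C\le C_K$,*
$$\mathcal E_n(\mathcal H,C)\ge\tfrac25\,(1-C/C_K).$$

All proofs are in the appendix. The label $S$ depends only on the order of the outcome levels. Even so, the conditional mean difference under equally spaced scores is enough to reach the optimal factor. Knowing both marginal distributions in full does not improve it.

**Corollary 1.** *For real-valued outcomes and a class as in Theorem 1(b), every finite factor $C\geq 0$ leaves an additive error of at least $\frac15$, at every sample size.*

This follows by taking $K\ge2C$ in part (b).

Part (a) comes from a pointwise inequality, which we will also use when $\tau$ cannot be estimated. For $b\in\{-1,0,1\}$, define
$$\rho_b(t)=\mathbb P_U(\chi_U(t)=b),\qquad \lambda_b(t)=\frac{1-\rho_b(t)}{b-t},\qquad\lambda_b(b)=0.$$

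**Lemma 1.** *Each $\lambda_b$ is continuous and satisfies $|\lambda_b|\le2$. Moreover $\lambda_1\ge0\ge\lambda_{-1}$ and $t\lambda_0(t)\le0$. For every real $t$, every label $b$ and every integer $D\in[-m,m]$ with sign $S$,*
$$1-\rho_S(t)\le C_K\,\mathbf 1\{b\ne S\}+\lambda_b(t)\,(D-t).\tag{1}$$

The left side is our error at score $t$. The first term on the right is $C_K$ times the error of a competitor who predicts $b$. Neither can be observed. The last term is linear in $Y^T$ and $Y^C$, so its mean can be estimated from the two groups.

## 4 Conditional Difference Aggregation

By (1), it suffices to find a score $t(x)$ for which $\mathbb E[\lambda_{h(X)}(t(X))(D-t(X))]$ is small for each $h\in\mathcal H$. The following algorithm does this for a finite class in one pass through the data.

**Algorithm 1.** Given $\varepsilon\in(0,1]$, set $\theta=\varepsilon/4$ and $\eta=\varepsilon/(128K^2W)$. Let $\pi_1$ be uniform on $\mathcal H$. For $i=1,\dots,n$:

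1. Let $t_i(x)$ be the smallest $t\in[-1,1]$ with $\sum_h\pi_i(h)\lambda_{h(x)}(t)=0$. Write $\Lambda_{i,h}(x)=\lambda_{h(x)}(t_i(x))$.
2. For each $h$, compute
$$g_i(h)=\Lambda_{i,h}(X_i^T)\Big[(1+2\theta)Y_i^T-t_i(X_i^T)-\theta\operatorname{sgn}t_i(X_i^T)\Big]-(1+2\theta)\,w(X_i^C)\,\Lambda_{i,h}(X_i^C)\,Y_i^C.$$
3. Set $\pi_{i+1}(h)=\pi_i(h)\,(1+\eta g_i(h))$.

Return $\hat h=\chi_U\circ t_I$, where $I$ is uniform on $\{1,\dots,n\}$.

The root in step 1 exists because the sum is continuous, nonnegative at $-1$ and nonpositive at $1$. The output has the form sought in [1]: it is one real-valued model, $t_I/U$, thresholded at $\pm1$.

Algorithm 1 enumerates the class. With a kernel this can be avoided. Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal G$.

**Algorithm 2.** Start with $V_1=0\in\mathcal G^3$, whose coordinates are indexed by the labels. For $i=1,\dots,n$:

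1. Put $F_x(t)=\sum_bV_{i,b}(x)\lambda_b(t)$. If $F_x(m)\ge0$, let $t_i(x)=m$. Otherwise, if $F_x(-m)\le0$, let $t_i(x)=-m$. Otherwise let $t_i(x)$ be the smallest root of $F_x$ in $[-m,m]$.
2. Set $V_{i+1}=V_i+\xi_i$, where
$$\xi_{i,b}=\lambda_b(t_i(X_i^T))\big(Y_i^T-t_i(X_i^T)\big)\kappa(X_i^T,\cdot)-w(X_i^C)\,\lambda_b(t_i(X_i^C))\,Y_i^C\,\kappa(X_i^C,\cdot).$$

Return $\chi_U\circ t_I$ as before.

Training uses $O(n^2)$ kernel evaluations. Step 1 requires solving polynomial equations of degree at most three on five intervals.

## 5 Generalization Bounds

**Theorem 2.** *For every finite $\mathcal H$ and every instance, Algorithm 1 satisfies*
$$\mathbb E\,L(\hat h)\le(1+\varepsilon)\,C_K\,L^*+\frac{128K^2W\log|\mathcal H|}{\varepsilon n}.$$

The next theorem gives the additive error below, at and above the optimal factor. Define
$$\Phi(\varepsilon,\gamma)=\min\Big\{1,\ \sqrt{\varepsilon^2+\gamma}-\varepsilon\Big\}.$$

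**Theorem 3.** *There are universal constants $a,A>0$ with the following property. Let $\varepsilon\in[-1,1]$, $n\ge2$, $N\ge2$ and $\gamma=K^2W\log N/n$.*

*(a) If $\mathcal H$ is countable and produces at most $N$ labelings of any $n$ points, then*
$$\mathcal E_n\big(\mathcal H,(1+\varepsilon)C_K\big)\le A\,\Phi(\varepsilon,\gamma).$$

*(b) If $N\ge(12000\,n)^2$, there is a class of size $N$ with*
$$\mathcal E_n\big(\mathcal H,(1+\varepsilon)C_K\big)\ge a\,\Phi(\varepsilon,\gamma).$$

Thus the factor $C_K$ itself is attained for every countable class with a polynomial growth function. For $\gamma\le1$, the worst-case additive error at that factor has order $\sqrt\gamma$. It falls to $\gamma/\varepsilon$ when $\varepsilon\ge\sqrt\gamma$, and it never vanishes when $\varepsilon<0$. For $\varepsilon\ge\frac14$ the hard instances have $L^*=0$. The factor $K^2W$ is therefore needed even when the class contains a perfect classifier.

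**Theorem 4.** *Let $f\in\mathcal G^3$ be such that $f(x)$ is a probability vector for every $x$, and put $L(f)=\mathbb E[1-f_S(X)]$. Algorithm 2 satisfies*
$$\mathbb E\,L(\hat h)\le C_K\,L(f)+11\,m\,\|f\|\sqrt{W/n}.$$

## 6 Proper Learners and Surrogate Losses

Algorithm 1 generally returns a classifier outside $\mathcal H$. Staying inside the class roughly doubles the factor.

**Theorem 5.** *For every finite $\mathcal H$, some proper learner satisfies $\mathbb E\,L(\hat h)\le2K\,L^*+o(1)$, uniformly over instances. For every $C<2K$, there is a finite class for which no proper learner, even a randomized one, satisfies this with $C$ in place of $2K$.*

Say that a surrogate *has factor $C$* if, in every instance and for every finite class of classifiers, each minimizer of its population risk satisfies $L(h)\le C L^*$. Call a surrogate *additive* if its loss for predicting the label $b$ has the form $\psi_T(b,y^T)+\psi_C(b,y^C)$.

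For binary outcomes coded as $\pm1$, the minimax surrogate of [1] is
$$\max\big\{\mathbb E\,l(-h(X)Y^T),\ \mathbb E\,l(h(X)Y^C)\big\}.$$

**Theorem 6.**

*(a) The smallest factor of an additive surrogate is $4(K-1)$. It is attained by $b^2-2bD$.*

*(b) For $K=2$, the minimax surrogate with $l(z)=(1+z)^2$ has factor $4$. With the hinge loss $l(z)=(1+z)_+$, it has no finite factor.*

Both losses in part (b) are listed as valid in [1], and both give upper bounds on the risk. The squared loss matches the best possible proper learner. The hinge loss, on which the Causal SVM is built, can mislabel almost everyone when an almost perfect classifier is available.

## 7 Discussion

With binary outcomes, never observing the label costs a factor of about $2.061$ in misclassification rate. Each further outcome level adds about one to the factor.

The generative model in [1] draws the two potential outcomes independently given $X$, which identifies the risk. This does not improve the factors for distribution-free learning. The last part of the appendix shows that the lower bounds in Theorems 1, 3 and 5 survive that assumption.

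Our guarantees hold in expectation and assume a known density ratio. Theorem 3(b) concerns the worst class of a given size, for sizes at least of order $n^2$. We have not determined the additive error for a fixed small class, or its optimal order for proper learners.

# Appendix

## Proof of Lemma 1

### 1. Two identities

Put $c=C_K-1$ and $t_*=u^2/(2-u)\in(0,\frac16)$. The definition of $u$ gives $u^2=m(1-2u)$. Hence
$$c=\frac{3m}{2(1+u)}\ge m,\qquad c(\beta-\alpha)=\frac{9mu^2}{(2-u)^2},\qquad m-c(\beta-\alpha)=\frac{4u^2(1+u)}{(2-u)^2}.$$
Comparing coefficients now gives, for all $t$,
$$c(\beta-\alpha)\,t-(t-\alpha)(m-2t)=2(t-t_*)^2,\tag{2}$$
$$c(\beta-\alpha)(1-t)-(\beta-t)(m+t)=(t-t_*)^2.\tag{3}$$

### 2. Properties of $\lambda_b$

We have $\rho_b=1$ near $b$, so $\lambda_b$ is continuous. The signs follow from the definition, since $\rho_1=1$ on $[\beta,\infty)$ and $\rho_{-1}=1$ on $(-\infty,-\beta]$.

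The function $\lambda_1$ is largest at $t=\alpha$, where it equals $1/(1-\alpha)\le2$. The case of $\lambda_{-1}$ is symmetric. The function $|\lambda_0|$ is largest at $|t|=\beta$, where it equals $1/\beta\le2$.

### 3. The case $b=S$

Here $\lambda_b(t)(D-t)=1-\rho_b(t)+\lambda_b(t)(D-b)$. The last term is zero if $b=0$. If $b=\pm1$, it is nonnegative by the sign of $\lambda_b$. This proves (1).

### 4. The case $b\neq S$

By symmetry assume $t\ge0$. We must show that $\lambda_b(t)(t-D)\le c+\rho_S(t)$.

If $b=-1$, the left side is $(D-t)/(1+t)\le m\le c$.

If $b=1$, the left side vanishes for $t\ge\beta$. For $t<\beta$, identity (3) bounds it by
$$\frac{(\beta-t)(m+t)}{(\beta-\alpha)(1-t)}\le c.$$

If $b=0$, the left side vanishes for $t\le\alpha$. For $t>\alpha$ it equals $\rho_1(t)(D-t)/t$, which is negative when $D<0$. When $D>0$ we have $\rho_S=\rho_1$, so it suffices to show that $\rho_1(t)(m-2t)/t\le c$. This is clear if $m\le2t$. Otherwise it follows from $\rho_1(t)\le(t-\alpha)/(\beta-\alpha)$ and (2). ∎

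## Proof of Theorem 1

### 1. The upper bound

Apply (1) with $t=\hat\tau(X)$ and $b=h(X)$. Take expectations and use $|\lambda_b|\le2$.

### 2. Two joint laws with equal marginals

Let $\ell_0=t_*/m$ and $\ell_1=(1-t_*)/K$. Give $Y^T$ mass $\ell_1$ at $0$ and mass $\ell_0+\ell_1$ at each of $1,\dots,m$. These masses sum to one. Define two joint laws.

- Under $P_0$, the pair $(Y^T,Y^C)=(m,0)$ has mass $\ell_0$, and otherwise $Y^C=Y^T$. Thus $S=1$ with probability $\ell_0$, and $S=0$ otherwise.
- Under $P_1$, we have $Y^C=Y^T-1\pmod K$. Thus $S=-1$ with probability $\ell_1$, and $S=1$ otherwise.

Under both laws, $Y^C$ has mass $\ell_0+\ell_1$ at each of $0,\dots,m-1$ and mass $\ell_1$ at $m$. Call this marginal $q$.

### 3. A least favorable prior

Choose $r$ so that $r(1-\ell_1)=(1-r)(1-2\ell_0)$. Since $\ell_0\le\frac16$, we have $r\ge\frac25$. Put
$$B=r+(1-r)\ell_0\ge\tfrac25,\qquad \bar\ell=(1-r)\ell_0+r\ell_1.$$
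Under $(1-r)P_0+rP_1$, the labels $0$ and $1$ each have probability $1-B$. The label $-1$ has probability $r\ell_1\le r(1-\ell_1)\le1-B$.

We also have $B-\bar\ell=r(1-\ell_1)=(1-r)(1-2\ell_0)$. Using (2) and (3) at $t_*$,
$$\frac{\bar\ell}{B-\bar\ell}=\frac{\ell_0}{1-2\ell_0}+\frac{\ell_1}{1-\ell_1}=\frac{t_*}{m-2t_*}+\frac{1-t_*}{m+t_*}=\frac{(t_*-\alpha)+(\beta-t_*)}{c(\beta-\alpha)}=\frac1c.$$
Therefore
$$B=C_K\,\bar\ell.\tag{4}$$

### 4. The lower bound

Concentrate $\mu_T=\mu_C$ at the point in the statement. Choose $P_1$ with probability $r$ and $P_0$ otherwise. The data are independent of this choice, so every learner has average risk at least $B$. The average of $L^*$ is at most $\bar\ell$. Hence $\mathcal E_n\ge B-C\bar\ell=B(1-C/C_K)$. ∎

## Proof of Theorem 2

### 1. A version of (1) with slack

We claim that
$$|\lambda_b(t)|\le\lambda_b(t)(2D-\operatorname{sgn}t)+4C_K\mathbf 1\{b\ne S\}.$$
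For $b=S$ this follows from the signs in Lemma 1. For $b\ne S$ it follows from $|\lambda_b(t)|\,(1+|2D-\operatorname{sgn}t|)\le4K\le4C_K$.

Adding $\theta$ times the claim to (1) gives
$$1-\rho_S(t)-(1+\varepsilon)C_K\mathbf 1\{b\ne S\}\le\lambda_b(t)\big[(1+2\theta)D-t-\theta\operatorname{sgn}t\big]-\theta|\lambda_b(t)|.\tag{5}$$

### 2. The weights

The bracket in the definition of $g_i(h)$ and the quantity $(1+2\theta)Y_i^C$ are both at most $2K$ in absolute value. Thus $|g_i(h)|\le8KW$ and $|\eta g_i(h)|\le\frac12$.

The choice of $t_i$ gives $\sum_h\pi_i(h)g_i(h)=0$. Each $\pi_i$ is therefore a probability vector.

Fix $h$. Since $\pi_{n+1}(h)\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,
$$\sum_{i=1}^n\big(g_i(h)-\eta g_i(h)^2\big)\le\frac{\log|\mathcal H|}{\eta}.\tag{6}$$

### 3. Conditional moments

Let $\mathbb E_i$ denote expectation given the first $i-1$ rounds. A change of measure in the control term gives
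$$\mathbb E_i\,g_i(h)=\mathbb E_i\Big[\Lambda_{i,h}(X)\big((1+2\theta)D-t_i(X)-\theta\operatorname{sgn}t_i(X)\big)\Big].$$
In the same way,
$$\mathbb E_i\,g_i(h)^2\le8K^2(1+W)\,\mathbb E_i\,\Lambda_{i,h}(X)^2\le32K^2W\,\mathbb E_i|\Lambda_{i,h}(X)|.$$
Because $32K^2W\eta=\theta$, inequality (5) yields
$$\mathbb E_i\big[g_i(h)-\eta g_i(h)^2\big]\ge\mathbb E_U\,L(\chi_U\circ t_i)-(1+\varepsilon)C_K\,L(h).$$
Take expectations in (6) and divide by $n$. ∎

## Proof of Theorem 3

Write $\bar\gamma=\min(\gamma,1)$ and $\varepsilon^-=\max(-\varepsilon,0)$. Up to universal constant factors, $\Phi(\varepsilon,\gamma)$ equals
$$\Psi=\varepsilon^-+\frac{\bar\gamma}{\max(\varepsilon,\sqrt{\bar\gamma})}.$$
We prove both bounds for $\Psi$.

### 1. Reduction to a finite class

Let $k=\lfloor n/2\rfloor$. Keep one member of $\mathcal H$ for each labeling of the first $k$ treated covariates. At most $N$ classifiers are kept.

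We use the following standard bound [17]. Suppose that a countable family of sets has at most $N$ traces on any $2k$ points, and that $sk\ge8$. Then the probability that some member of measure greater than $s$ misses $k$ independent draws is at most $2N2^{-sk/2}$.

Fix $h\in\mathcal H$, apply this bound to the sets $\{x:h'(x)\ne h(x)\}$ for $h'\in\mathcal H$, and integrate over $s$. The representative of $h$ then has expected risk at most $L(h)+O(\log N/n)$.

Run Algorithm 1 with parameter $\varepsilon'\in(0,1]$ on the remaining $n-k$ rounds. By Theorem 2, for a universal constant $A'$,
$$\mathbb E\,L(\hat h)\le(1+\varepsilon')C_KL^*+A'\gamma/\varepsilon'.\tag{7}$$

### 2. The upper bound

If $\gamma>1$, then $\mathcal E_n\le1\le\Psi$. Otherwise take $\varepsilon'=\max(\varepsilon,\sqrt\gamma)$. Multiply (7) by $(1+\varepsilon)/(1+\varepsilon')$ and use $L(\hat h)\le1$ to get
$$\mathbb E\,L(\hat h)-(1+\varepsilon)C_KL^*\le(\varepsilon'-\varepsilon)+A'\gamma/\varepsilon'\le(1+A')\Psi.$$

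### 3. Perturbing the two laws

We lower the errors $\ell_0$ and $\ell_1$ while barely separating the observable marginals. We use the classical sine-squared profile, which minimizes Fisher information on an interval. Let
$$s_y=\frac2K\sin^2\frac{\pi y}{K},\qquad y=0,\dots,K.$$
Then $s_0=s_K=0$ and $\sum_ys_y=1$.

For $b\in\{0,1\}$ and $\delta\in[0,1]$, define $P_b^\delta$ as follows. With probability $1-\delta$, draw from $P_b$. With probability $\delta$, draw $Y^T$ from $s$ and set $Y^C=Y^T-b$.

The two laws have the same treatment marginal, and $P_b^\delta(S\ne b)=(1-\delta)\ell_b$. The law of $S$ has moved by $\delta\ell_b$ in total variation. Consequently every label has probability at most $1-B+\delta\bar\ell$ under $(1-r)P_0^\delta+rP_1^\delta$.

The control marginals are $q_y^b=(1-\delta)q_y+\delta s_{y+b}$. Since $q_y\ge\ell_1\ge\frac5{6K}$ and $s_{y+b}\le\frac2K$, we have $q_y^b\ge s_{y+b}/3$. With $\bar q=(q^0+q^1)/2$, it follows that
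$$\chi^2(q^b\,\|\,\bar q)=\sum_{y=0}^m\frac{\delta^2(s_{y+1}-s_y)^2}{2(q_y^0+q_y^1)}\le3\delta^2\sum_{y=0}^m\big(\sqrt{s_{y+1}}-\sqrt{s_y}\big)^2\le\frac{6\pi^2\delta^2}{K^2}\le\frac{60\delta^2}{K^2}.\tag{8}$$

### 4. The hard instances

Take the covariate space $\{0,1\}^N\cup\{\circ\}$. Let $h_j(x)=x_j$ on the cube and $h_j(\circ)=0$, for $j=1,\dots,N$. Set
$$\gamma_0=\bar\gamma/120,\qquad\delta=\min\{1,\max(4\varepsilon,\sqrt{\gamma_0})\},\qquad M=\gamma_0/\delta^2\le1.$$

The cube has mass $M$ under $\mu_T$ and mass $M/W$ under $\mu_C$. Under both laws, the coordinates on the cube are independent Bernoulli($r$). Thus $w\le W$.

In instance $j$, the outcomes have law $P_{x_j}^\delta$ on the cube and equal $(0,0)$ at $\circ$. In that instance,
$$L^*\le L(h_j)=M(1-\delta)\bar\ell.$$

### 5. The posterior stays spread out

Choose $j$ uniformly. Let $Q$ be the data law obtained by drawing the control outcomes on the cube from $\bar q$. It does not depend on $j$. Let $Z_j$ be the likelihood ratio of the data in instance $j$ with respect to $Q$. By (8),
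$$\mathbb E_QZ_j^2\le\Big(1+\frac{60M\delta^2}{WK^2}\Big)^n\le\sqrt N.$$

The posterior is $p_j=Z_j/\sum_{j'}Z_{j'}$, and the marginal density of the data is $N^{-1}\sum_{j}Z_{j}$. By Jensen's inequality,
$$\mathbb E\|p\|_2=\frac1N\,\mathbb E_Q\Big(\sum_jZ_j^2\Big)^{1/2}\le N^{-1/4}.$$

### 6. The lower bound

Given the data and a fresh point $x$ of the cube, the outcomes have law $(1-\hat r)P_0^\delta+\hat rP_1^\delta$, where $\hat r=\sum_jp_jx_j$. Every label therefore has conditional probability at most $1-B+\delta\bar\ell+|\hat r-r|$.

Independence of the coordinates gives $\mathbb E|\hat r-r|\le\frac12\mathbb E\|p\|_2$. Every learner thus has average risk at least $M(B-\delta\bar\ell-\frac12N^{-1/4})$. Using (4) and $C_K\ge2$,
$$\mathcal E_n\big(\mathcal H,(1+\varepsilon)C_K\big)\ge M\Big\{B\big[\tfrac\delta2-\varepsilon(1-\delta)\big]-\tfrac12N^{-1/4}\Big\}.$$

If $\varepsilon\ge0$, then $\delta=1$ or $\delta\ge4\varepsilon$. If $\varepsilon<0$, then $\delta\le\frac12$ and $M=1$. In both cases the square bracket is at least $\delta/4+\varepsilon^-/2$.

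Since $\bar\gamma\ge1/n$, we have $\delta\ge(120n)^{-1/2}$. The assumption on $N$ then gives $N^{-1/4}\le\delta/10$. As $B\ge\frac25$,
$$\mathcal E_n\ge\frac{M\delta}{20}+\frac{\varepsilon^-}{5}=\frac{\gamma_0}{20\delta}+\frac{\varepsilon^-}5\ge\frac{\Psi}{9600}.\qquad∎$$

## Proof of Theorem 4

For any $v\in\mathcal G^3$ determined by the first $i-1$ rounds, the reproducing property gives
$$\mathbb E_i\langle v,\xi_i\rangle=\mathbb E_i\sum_bv_b(X)\,\lambda_b(t_i(X))\,(D-t_i(X)).\tag{9}$$

For $v=V_i$ the integrand is $F_X(t_i(X))(D-t_i(X))$. It is nonpositive by the choice of $t_i$.

Next, $\|\xi_{i,b}\|\le4m+2m\,w(X_i^C)$ and $\mathbb E\,w(X_i^C)^2\le W$. Hence $\mathbb E\|\xi_i\|^2\le120m^2W$. Expanding $\|V_i+\xi_i\|^2$ and summing gives $\mathbb E\|V_{n+1}\|^2\le120m^2Wn$.

Finally, average (1) over $b$ with weights $f_b(X)$, and apply (9) with $v=f$. This gives
$$\mathbb E\,L(\hat h)-C_KL(f)\le\frac1n\,\mathbb E\langle f,V_{n+1}\rangle\le11\,m\,\|f\|\sqrt{W/n}.\qquad∎$$

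## Proof of Theorem 5

### 1. The upper bound

Partition the covariate space into the finitely many cells $G$ on which every member of $\mathcal H$ is constant. On a cell of positive mass, let $e_b=\mathbb P(S\ne b\mid G)$. Let $t$ be $\mathbb E[D\mid G]$ clipped to $[-1,1]$.

We have $|\mathbb E[D\mid G]|\le me_0$ and $\mathbb E[D\mid G]\ge1-Ke_1$, with a symmetric bound for $e_{-1}$. Hence $|b-t|\le Ke_b$ for every $b$. For $b'\ne b$,
$$e_{b'}\le1\le|b'-t|+|b-t|\le2Ke_b+|b'-t|-|b-t|.$$
The inequality between the outer terms also holds for $b'=b$.

Clipping does not change $|b'-t|-|b-t|$. Summing over cells therefore gives, for all $h,h'\in\mathcal H$,
$$L(h')\le2K\,L(h)+J(h')-J(h),\qquad J(h)=\sum_G\big|h(G)\mu_T(G)-\mathbb E[D\mathbf 1_G]\big|.$$

Each of $\mu_T(G)$ and $\mathbb E[D\mathbf 1_G]$ has an unbiased sample-average estimate with variance $O(K^2W/n)$. Minimizing the resulting estimate of $J$ over $\mathcal H$ proves the upper bound.

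### 2. The lower bound

Let $\mu_T=\mu_C$ be uniform on $\{1,\dots,N\}$, let $h_j=\mathbf 1_{\{j\}}$, and let $Y^T$ be uniform at every point. In instance $j$, set $Y^C=Y^T-1\pmod K$ at the point $j$, and set $Y^C=Y^T$ elsewhere.

All these instances have the same data law. In instance $j$, we have $L(h_j)=1/(KN)$ and $L(h_{j'})=2/N$ for $j'\ne j$.

When $j$ is uniform, a proper learner returns $h_j$ with probability $1/N$. Its average risk is then at least $2K(1-1/N)L^*$, for every $n$. Choose $N$ with $2K(1-1/N)>C$. ∎

## Proof of Theorem 6

### 1. The factor of an additive surrogate

For $y=(y^T,y^C)$ and $b\ne S(y)$, let $e(b,y)=\psi(b,y)-\psi(S(y),y)$, where $\psi$ is the surrogate loss. If some $e(b,y)\le0$, a one-point instance has a minimizer of risk $1$ while $L^*=0$. So assume that all these values are positive.

The factor is then exactly $e_{\max}/e_{\min}$. It is at most this ratio because, up to a constant, the surrogate risk lies between $e_{\min}L(h)$ and $e_{\max}L(h)$.

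For the converse, take two points with deterministic outcomes that realize $e_{\max}$ and $e_{\min}$. Give them masses proportional to $e_{\min}$ and $e_{\max}$, respectively. Take two classifiers, each making just one of the two corresponding mistakes. They tie in surrogate risk, and their true risks have ratio $e_{\max}/e_{\min}$.

### 2. The best additive surrogate

Normalize so that $e_{\min}=1$. Put $f=\psi(0,\cdot)-\psi(1,\cdot)$ and $g=\psi(-1,\cdot)-\psi(0,\cdot)$. Additivity gives
$$f(m,0)=\sum_{j=0}^{m-1}f(j+1,j)-\sum_{j=1}^{m-1}f(j,j)\ge2m-1,$$
$$g(m,0)=\sum_{j=0}^{m}g(j,j)-\sum_{j=0}^{m-1}g(j,j+1)\ge2m+1.$$
Hence $e(-1,(m,0))=f(m,0)+g(m,0)\ge4m$.

For $\psi=b^2-2bD$, the value of $e$ is $1$ when $D=0$, and is $2|D|-1$ or $4|D|$ otherwise. All these values lie in $[1,4m]$. This proves (a).

### 3. The minimax surrogate with squared loss

In the $\pm1$ coding, $S=(Y^T-Y^C)/2$. Put $R=(Y^T+Y^C)/2$, so that $SR=0$ and $|R|\le1$. The minimax surrogate equals
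$$1-\mathbb ES^2+\mathbb E(h-S)^2+2\,|\mathbb E\,hR|.$$
The last two terms sum to at least $L(h)$. They sum to at most $4L(h)$, because $(h-S)^2+2|hR|\le4\cdot\mathbf 1\{h\ne S\}$. This gives factor $4$.

### 4. The minimax surrogate with hinge loss

Take a single covariate value and $0<s<1$. Let $(Y^T,Y^C)$ equal $(1,-1)$ with probability $s$, and equal each of $(1,1)$ and $(-1,-1)$ with probability $(1-s)/2$. Both terms in the maximum equal
$$\tfrac{1+s}2(1-h)_++\tfrac{1-s}2(1+h)_+.$$
The unique minimizer over all real $h$ is $h=1$. Its risk is $1-s$, whereas $L(0)=s$. Let $s\to0$. ∎

## Lower Bounds under Conditional Independence

In each lower-bound construction for Theorems 1, 3 and 5, append to $X$ an independent index that is uniform on $\{1,\dots,k\}$. Let the classifiers in $\mathcal H$ ignore the index.

For each value of the enlarged covariate, draw one pair of potential outcomes independently from the original conditional law, and freeze it. The outcomes are now deterministic functions of the covariates, so they are conditionally independent.

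Averaging over the frozen table leaves $L(h)$ unchanged for each $h\in\mathcal H$. With probability at least $1-(2n+1)^2/k$, the $2n$ sampled units and the fresh unit have distinct indices. On that event, their original covariates and outcomes have the same joint law as before, independently of the indices. Letting $k\to\infty$ recovers each lower bound. ∎
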